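# Quadratic growth and linear convergence for non isolated minima of tame composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=g\circ F$, where $F$ is of class $C^2$ and $g$ is convex, Lipschitz and semialgebraic (or definable). The main example is the maximum of $m$ smooth functions. When the minima are not isolated, quadratic growth does not imply the subdifferential error bound, and spurious local minima may accumulate at the solution set. We prove that, in a nontangential region at any minimizer, the error bound can fail only in a bounded number of bands of scales. This number depends on $g$ alone. For a maximum of $m$ functions it is at most $2^m-2$, and it can be exponential in $m$. As a consequence, if the optimal value and the growth and curvature constants are known, then from any point near a compact solution set with quadratic growth, relative accuracy $\epsilon$ is reached with $O(\sqrt\kappa\,\log^2\kappa\,\log(1/\epsilon))+C$ convex subproblems and $C$ eigenvector computations. Here $\kappa$ is the condition number, and $C$ depends only on $g$ and $\kappa$.

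**Keywords** Quadratic growth, error bound, composite functions, prox-linear method, approximate multipliers, o-minimality.

## 1 Introduction

Bonnans and Ioffe [4] singled out the estimate

$$f(x)\ge c_0+\beta\,\mathrm{dist}^2(x,S) \tag{1.1}$$

as the useful content of second order sufficient conditions. Here $S$ is the solution set and $c_0$ the optimal value. They studied it for a maximum of finitely many smooth functions with non isolated minima, with a view to sensitivity analysis and numerical methods. Criteria for (1.1) have since been developed further [5], [17]. The convergence theory of algorithms, however, rests mostly on the error bound

$$\mathrm{dist}(0,\partial f(x))\ge c\,\mathrm{dist}(x,S), \tag{1.2}$$

or on the closely related Polyak–Łojasiewicz inequality.

It is known that (1.1) implies (1.2) in the following cases:

- $f$ is convex [3], [10], or its negative curvature is small compared with $\beta$ [11];
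- the minimum is isolated, and the problem is a qualified nonlinear program [2] or is semialgebraic [9];
- $f$ itself is of class $C^2$ [21].

Other recent work on fast local convergence assumes an error bound [10], [14], or adds a regularity hypothesis to (1.1) [7], [15].

The setting of [4] is covered by none of these cases, and the implication is false there. Consider

$$f(x,s)=\max\{a(s)x-x^2,\ x^2/3\},\qquad (x,s)\in\mathbb R^2,\quad a\ge0 . \tag{1.3}$$

The solution set is the $s$-axis and (1.1) holds. If $a(s)=s^2$, then at the point $(3s^2/4,s)$ the left side of (1.2) is $O(|s|^3)$. If $a$ is smooth and has positive local minima accumulating at one of its zeros, then $f$ has nonoptimal local minimizers accumulating at $S$.

This paper determines what quadratic growth does give, for $f=g\circ F$ with $F$ of class $C^2$ and $g$ convex, Lipschitz and definable. In (1.3), each point of $S$ sees an obstacle at only one scale. Theorem 1 and Corollary 1 show that this is typical. Along a nontangential approach to any minimizer, the error bound holds outside a bounded number of bands of scales. The bands move with the minimizer, but their number and width are uniformly bounded. No assumption is made on the geometry of $S$ or on the multipliers.

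Theorem 2 gives the numerical consequence, for a starting point near $S$ and known problem constants. The standard prox-linear method can be slowed down only a bounded number of times if it is helped out on each occasion. The help takes a number of convex subproblems and eigenvector computations that does not depend on the number of variables. An accelerated variant has the complexity of strongly convex minimization, up to logarithms of the condition number and an additive constant. This constant is very large, and the result concerns complexity rather than practical performance. Theorem 3 shows that exponentially many bands can occur.

Section 2 contains the statements and Section 3 the proofs. Section 4 treats an unknown optimal value, and Section 5 treats constraints.

## 2 The main results. Statements and discussion

### 2.1 Notation and terminology

Let $f=g\circ F$, with $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. Norms are Euclidean and $B(x,r)$ is a closed ball. We fix a nonempty closed set $S$ on which $f\equiv c_0$, and a neighborhood $U=\{x:\mathrm{dist}(x,S)<\bar r\}$, where $0<\bar r\le\infty$. **The following is assumed throughout.**

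**(A1)** The function $g:\mathbb R^m\to\mathbb R$ is convex, $1$-Lipschitz, and definable in an o-minimal expansion of the real field.

**(A2)** The map $F$ is $C^2$ on $U$. There are $L>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x,y\in U$,
$$\|F''(x)(h,h)\|\le L\|h\|^2,\qquad \|(F''(x)-F''(y))(h,h)\|\le\omega(\|x-y\|)\|h\|^2 .$$

If $S$ is compact and $F$ is $C^2$ near $S$, then (A2) holds for small $\bar r$. Semialgebraic functions are definable, so (A1) covers, after normalization, the usual norms and the largest eigenvalue. We speak of the **max case** when $g(y)=\max_i y_i$.

We use two facts on definability [8]. First order formulas in definable data define definable sets. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

The subdifferential is $\partial f(x)=F'(x)^T\partial g(F(x))$, and $x$ is **stationary** if $0\in\partial f(x)$. Local minimizers are stationary. Since $f$ is a supremum of functions $\langle\lambda,F\rangle-\mathrm{const}$ with $\|\lambda\|\le1$, the function $f+\frac L2\|\cdot\|^2$ is convex on each ball contained in $U$. On such a ball,

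$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\tfrac L2\|y-x\|^2,\qquad \xi\in\partial f(x). \tag{2.1}$$

Set $f_x(y)=g(F(x)+F'(x)(y-x))+\frac L2\|y-x\|^2$. This function is strongly convex with modulus $L$. If $x,y$ lie in a ball contained in $U$, then

$$f(y)\le f_x(y)\le f(y)+L\|y-x\|^2. \tag{2.2}$$

The minimizer $P(x)$ of $f_x$ is the **prox-linear step**. A **convex subproblem** is the minimization of some $f_x$, possibly plus a positive multiple of the squared distance to a point, over $\mathbb R^n$ or a ball.

A **band of width** $W$ is an interval $[s,Ws]$ with $s>0$. In the max case we set, for nonempty $J\subset\{1,\dots,m\}$,
$$\sigma_J(u)=\mathrm{dist}\big(0,\mathrm{conv}\{\nabla f_i(u):i\in J\}\big).$$
If $J$ consists of active indices, this is the least $\delta$ for which $J$ supports a $\delta$-multiplier in the sense of [4].

### 2.2 The basic properties

The **quadratic growth condition** reads:

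**(QGC)** $\quad f(x)\ge c_0+\beta\,\mathrm{dist}^2(x,S)$ for all $x\in U$, where $\beta>0$.

Under (QGC) we increase $L$ if necessary so that $\kappa:=L/\beta\ge2$. We set
$$\rho(x)=\sqrt{(f(x)-c_0)/\beta},\qquad \delta=\frac1{32\kappa},\qquad\eta=\frac1{512\kappa}.$$
Thus (QGC) says that $\mathrm{dist}(x,S)\le\rho(x)$ on $U$. We fix $r_*>0$ with

$$25r_*<\bar r,\qquad \omega(8r_*)\le\eta^2\beta/4 . \tag{2.3}$$

Let $x\in U$ and $0<\rho(x)\le r_*$.

**Definition 1** The point $x$ is *slow* if $f(x)-f(P(x))<\delta\,(f(x)-c_0)$.

**Definition 2** A point $x'$ is an *escape* from $x$ if $\|x'-x\|\le2\rho(x)$ and $\rho(x')\le\eta\rho(x)$.

An escape is an approximate counterpart of the regular projection of [4].

### 2.3 The theorems

**Theorem 1** *Assume (A1) and (A2), and let $0<\varepsilon<1$. There are an integer $N$ depending only on $g$, and a number $W$ depending only on $g$ and $\varepsilon$, with the following property. For every stationary point $u\in S$ there is a union $E(u)$ of at most $N$ bands of width $W$ such that, if*

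$$0<r<\bar r,\qquad\omega(r)\le\varepsilon L/2,\qquad r\notin E(u), \tag{2.4}$$

*then*

$$\langle\xi,x-u\rangle\ge2(f(x)-c_0)-\varepsilon Lr^2 \tag{2.5}$$

*for all $x\in B(u,r)$ and all $\xi\in\partial f(x)$ with $\|\xi\|\le Lr$.*

*In the max case one may take $N=2^m-2$, $W=(14/\varepsilon)^2$ and*
$$E(u)=\bigcup_{J:\ \sigma_J(u)>0}\Big[\frac{\varepsilon\,\sigma_J(u)}{14L},\ \frac{14\,\sigma_J(u)}{\varepsilon L}\Big].$$

**Theorem 2** *Assume (A1), (A2) and (QGC), and let $c_0,\beta,L$ be given. There are numbers $N_*$ and $C$, depending only on $g$ and $\kappa$, such that the following holds for every $x_0\in U$ with $0<\rho(x_0)\le r_*$.*

(i) *An escape from $x_0$ can be computed with at most $C$ prox-linear steps, $C$ Hessian-vector products and $C$ computations of a leading eigenvector of a symmetric matrix.*

(ii) *While $x_k\notin S$, let $x_{k+1}$ be any escape from $x_k$ if $x_k$ is slow, and let $x_{k+1}=P(x_k)$ otherwise. Then the sequence ends at or converges to a point of $S$, and*
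$$f(x_k)-c_0\le\Big(1-\frac1{32\kappa}\Big)^k(f(x_0)-c_0).$$
*At most $N_*$ steps of the whole sequence are escapes. In the max case one may take $N_*=2^{m+1}-4$.*

(iii) *There is a deterministic method which, for every $t\ge1$, finds $x\in U$ with $f(x)-c_0\le4^{-t}(f(x_0)-c_0)$ after at most*
$$C_0\,t\,\sqrt\kappa\,\log^2\kappa+C$$
*convex subproblems, $C$ Hessian-vector products and $C$ eigenvector computations. The constant $C_0$ is absolute.*

**Theorem 3** *Let $k\ge0$, $m=6k+4$ and $\ell=2^k$. There is $\beta>0$, depending only on $k$, with the following properties.*

(i) *For every $R>1$ there is a maximum $f$ of $m$ polynomials of degree at most two which satisfies (A2) and (QGC) with $S=\{0\}$, $\bar r=\infty$, $L=3$, $\omega=0$, and which has local minimizers $x^1,\dots,x^\ell$ with $\rho(x^{j+1})\ge R\rho(x^j)>0$ for $j<\ell$.*

(ii) *There is a maximum of $m$ functions of class $C^\infty$ which satisfies (QGC) with $S$ a line through $0$, and such that, for every $R$, every neighborhood of $0$ contains $\ell$ nonoptimal local minimizers separated as in (i) and having the same projection onto $S$.*

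### 2.4 Comments and corollaries

**2.4.1** Inequality (2.5) is one half of Euler's identity for functions homogeneous of degree two. Combined with growth, it gives the error bound.

**Corollary 1** *Assume (A1), (A2) and (QGC). Let $K\ge1$ and $0<\theta<1$, and take $\varepsilon=\theta/(\kappa K^2)$ in Theorem 1. Let $u\in S$ and $x\in U$ satisfy $\|x-u\|\le K\rho(x)$. If $r=K\rho(x)$ satisfies (2.4), then*
$$\mathrm{dist}(0,\partial f(x))\ \ge\ \frac{2-\theta}K\sqrt{\beta(f(x)-c_0)}\ \ge\ \frac{2-\theta}{K}\,\beta\,\mathrm{dist}(x,S).$$

**Proof** Let $\xi\in\partial f(x)$. If $\|\xi\|>Lr$, then $\|\xi\|>2\beta\rho(x)$. Otherwise (2.5) gives $K\rho(x)\|\xi\|\ge(2-\theta)\beta\rho(x)^2$. □

The corollary covers the nontangential region $\|x-u\|\le K\,\mathrm{dist}(x,S)$. When $u$ is a nearest point to $x$ we may take $K=1$, and the function $\beta\|x\|^2$ shows that the constant $2$ cannot be improved.

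**2.4.2** For a single smooth function $E(u)$ is empty, and we recover the implication proved in [21]. In general $E(u)$ is bounded away from zero, so the error bound holds near an isolated minimum. For the same reason, it can degenerate along a sequence $x_k\to u$ only if the approach is tangential to $S$. These are the directions that [4] identified as the source of difficulty.

**2.4.3** The radius $r_*$ does not involve the numbers $\sigma_J$ or any other measure of degeneracy. If $F$ is quadratic and (QGC) holds on $\mathbb R^n$, then $r_*$ is arbitrary and Theorem 2 is global.

For a single smooth function the method in (iii) makes no escapes and uses only values and gradients. Its leading term is therefore optimal up to the factor $\log^2\kappa$, by the lower bound for convex quadratics [19].

**2.4.4** In Theorem 3(i), Corollary 1 with $K=1$ and $\theta=1/2$ forces every $\rho(x^j)$ to lie in $E(0)$. Taking $R>W$, we see that the best $N$ in the max case satisfies
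$$2^{\lfloor(m-4)/6\rfloor}\le N\le2^m-2\qquad(m\ge4).$$
For large $R$, the point $x^{j}$ is an escape from the slow point $x^{j+1}$. So the exponential bound in Theorem 2(ii) is also unavoidable when arbitrary escapes are allowed.

**2.4.5** Definability cannot be dropped. The function $f(x)=x^2(2+\sin(10\log|x|))$ grows quadratically and has a geometric sequence of stationary points. Its derivative is Lipschitz, so $\psi(x)=f(x)+cx^2$ is convex for large $c$. Near zero, $f$ is the composition of $\psi(y_1)+y_2$ with $(x,-cx^2)$.

**2.4.6** One cannot expect $C$ to be polynomial in $m$ and $\kappa$. Take a satisfiable 3-SAT formula, with truth values $\pm1$. Let $f$ be the maximum of the functions $\pm(x_i^2-1)$ and, for each clause, of $-1$ minus the sum of its literals. Then $S=f^{-1}(0)$ is the set of satisfying assignments.

If $f(x)<1/4$, the sign vector of $x$ lies in $S$, within distance $\sqrt n f(x)$ of $x$. Otherwise $\mathrm{dist}^2(x,S)\le n(4+2f(x))\le18nf(x)$. Thus (QGC) holds with $\kappa=O(n)$, and any escape from $0$ yields a satisfying assignment.

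## 3 Proofs of the theorems

### 3.1 Proof of Theorem 1

We express the defect in Euler's identity as the derivative, with respect to the logarithm of the scale, of a bounded function. This is modelled on Weiss's monotonicity formula [22], and the counting of scales follows the quantitative differentiation of [6]. Here o-minimality replaces monotonicity.

**3.1.1. Reduction to first order data.** Rescaling $x$, we assume that $L=1$. Let $b=F(u)$ and $A=F'(u)$. Take $r,x,\xi$ as in the theorem, and write
$$v=x-u,\qquad F(x)=b+Av+r^2q,\qquad \xi=F'(x)^T\lambda,\quad\lambda\in\partial g(F(x)).$$
By (A1) and (A2),

$$\|q\|\le1/2,\qquad\|\lambda\|\le1,\qquad\|A^T\lambda\|\le\|\xi\|+\|v\|\le2r. \tag{3.1}$$

The vectors $F'(x)v-Av$ and $2r^2q$ are the averages of $F''(u+tv)(v,v)$ over $[0,1]$ for the probability measures $dt$ and $2(1-t)dt$. They differ by at most $\omega(r)r^2\le\varepsilon r^2/2$. It is therefore enough to prove

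$$\langle\lambda,Av+2r^2q\rangle-2(f(x)-c_0)\ge-\varepsilon r^2/2. \tag{3.2}$$

**3.1.2. The general case.** Write the polar decomposition $A=A_0\Pi$, where $A_0=(AA^T)^{1/2}$ is an $m\times m$ matrix and $\|\Pi\|\le1$. Then $\|A_0\mu\|=\|A^T\mu\|$ for all $\mu$. For $r>0$ and $y=(y_1,y_2)$, $z$ in $\mathbb R^{2m}$, set
$$G_r(y)=\frac{g(b+rA_0y_1+r^2y_2)-g(b)}{r^2},\qquad e(r,z)=\min_y\Big\{G_r(y)+\tfrac12\|y-z\|^2\Big\}.$$
The function $G_r$ is convex. Let $y=y(r,z)$ be the minimizer and let $\zeta=z-y\in\partial G_r(y)$. Define
$$D(r,z)=\langle\zeta_1,y_1\rangle+2\langle\zeta_2,y_2\rangle-2G_r(y).$$

We first bound these functions. Since $u$ is stationary, there is $\lambda_0\in\partial g(b)$ with $A_0\lambda_0=0$. Hence $z_0=(0,\lambda_0)\in\partial G_r(0)$. It follows that $G_r(y)\ge-\|y\|$ and $y(r,z_0)=0$. Consequently,

$$-9/2\le e(r,z)\le8\qquad\text{for }\|z\|\le4. \tag{3.3}$$

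The maps $z\mapsto y$ and $z\mapsto\zeta$ are nonexpansive, so they are bounded by $5$ and $6$ on this ball. Also $\nabla_ze=\zeta$ and $2G_r(y)=2e-\|\zeta\|^2$. Thus $D(r,\cdot)$ is Lipschitz on $B(0,4)$, with an absolute constant $C_1$.

Next we differentiate in $r$. A change of variables gives
$$e(r,z)=\min_{y'}\Big\{r^{-2}G_1(y')+\tfrac12\big\|(y_1'/r,\ y_2'/r^2)-z\big\|^2\Big\}.$$
The minimizer is unique and locally bounded in $r$, and the derivative of the objective with respect to $r$ is jointly continuous. By Danskin's theorem [5, Theorem 4.13], $e(\cdot,z)$ is differentiable and

$$r\,\frac{\partial e}{\partial r}(r,z)=D(r,z). \tag{3.4}$$

The function $D$ is definable in $(r,z,b,A_0)$. So the sets $\{r:D(r,z)>0\}$ and $\{r:D(r,z)<0\}$ have together at most $N_1$ components, where $N_1$ depends only on $g$. On each component $e(\cdot,z)$ is monotone. By (3.3) and (3.4),

$$\int_0^\infty|D(r,z)|\,\frac{dr}r\le13N_1\qquad\text{for }\|z\|\le4. \tag{3.5}$$

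Let $E_0$ be the set of $r>0$ such that $|D(r,z)|>\varepsilon/2$ for some $z\in B(0,4)$. Let $Z$ be a finite $\varepsilon/(4C_1)$-net of this ball. Its cardinality depends only on $m$ and $\varepsilon$. For each $r\in E_0$ we have $|D(r,z)|>\varepsilon/4$ for some $z\in Z$. Hence (3.5) gives
$$\int_{E_0}\frac{dr}r\le\frac{52N_1|Z|}\varepsilon=:\log W .$$
The sets $E_0$ form a definable family with parameters $(b,A_0,\varepsilon)$. They therefore have at most $N$ components, where $N$ depends only on $g$. Each component lies in a band of width $W$. Let $E(u)$ be the union of these bands.

Now let $r\notin E(u)$, and return to the data of 3.1.1. Put
$$y=(\Pi v/r,\ q),\qquad \zeta=(A_0\lambda/r,\ \lambda),\qquad z=y+\zeta .$$
Then $\zeta\in\partial G_r(y)$, so $y=y(r,z)$. By (3.1), $\|z\|\le4$. The left side of (3.2) equals $r^2D(r,z)$, and (3.2) follows.

**3.1.3. The max case.** The argument is a two-scale form of Hoffman's lemma [13]. Let $M=14/\varepsilon$. The condition $r\notin E(u)$ means that every $\sigma_J(u)$ is either smaller than $r/M$ or larger than $Mr$. The vector $\lambda$ is a probability vector supported on the indices active at $x$.

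We split $\lambda=\mu+\nu$ with $\mu,\nu\ge0$, starting from $\mu=0$ and $\nu=\lambda$. Suppose that the support $J$ of $\nu$ is nonempty and $\sigma_J(u)<r/M$. Take a probability vector $\pi$ supported in $J$ with $\|A^T\pi\|=\sigma_J(u)$. Transfer from $\nu$ to $\mu$ the largest multiple of $\pi$ that keeps $\nu\ge0$. The support of $\nu$ shrinks, so repetition of this step terminates. At the end,
$$\|A^T\mu\|\le r/M,\qquad\|A^T\nu\|\ge Mr\sum_i\nu_i .$$
By (3.1), $\sum_i\nu_i\le3/M$.

Let $a_i=f_i(u)-c_0\le0$. By (2.1), $f(x)-c_0\le\frac32r^2$. For each $i$ active at $x$ we thus have
$$a_i+(Av)_i=f(x)-c_0-r^2q_i\le2r^2 .$$
The left side of (3.2) is therefore equal to
$$-\langle\lambda,2a+Av\rangle\ \ge\ -\langle\mu,Av\rangle-\langle\nu,a+Av\rangle\ \ge\ -\frac{7r^2}M=-\frac{\varepsilon r^2}2 .$$
Finally, $\sigma_{\{1,\dots,m\}}(u)=0$ by stationarity, so there are at most $2^m-2$ bands. □

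### 3.2 Proof of Theorem 2

**3.2.1. Three lemmas.**

**Lemma 1** *If $z\in U$ and $f(z)-c_0+L\|z-y\|^2\le\beta r_*^2$, then $P(y)\in U$ and*
$$f(P(y))+\tfrac L2\|P(y)-z\|^2\le f(z)+L\|z-y\|^2 .$$

**Proof** We have $\mathrm{dist}(z,S)\le r_*$, so the ball $B(z,2r_*)$ lies in $U$. It contains $y$. Let $p$ minimize $f_y$ on this ball. By (2.2) and strong convexity,
$$f(p)+\tfrac L2\|p-z\|^2\le f_y(p)+\tfrac L2\|p-z\|^2\le f_y(z)\le f(z)+L\|z-y\|^2 .$$
Since $f(p)\ge c_0$, this gives $\|p-z\|\le r_*$. So $p$ is an interior point, and $p=P(y)$. □

In particular, for $x\in U$ with $\rho(x)\le r_*$,

$$\beta\|P(x)-x\|^2\le f(x)-f(P(x))\le\beta\rho(x)^2. \tag{3.6}$$

**Lemma 2** *Take $\varepsilon=\delta$ in Theorem 1. If $y$ is slow, $u\in S$ and $\|y-u\|\le2.6\rho(y)$, then $3\rho(y)\in E(u)$.*

**Proof** Write $\rho=\rho(y)$. Let $\hat y$ minimize $f+L\|\cdot-y\|^2$ on $B(y,\rho)$, and put $s=\|\hat y-y\|$. Since $Ls^2\le\beta\rho^2$, the point $\hat y$ is interior. Hence $\xi=2L(y-\hat y)\in\partial f(\hat y)$.

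Lemma 1 and strong convexity give
$$f(P(y))\le f(\hat y)+Ls^2\le f(y)-\tfrac L2s^2 .$$
As $y$ is slow, $\frac L2s^2<\delta\beta\rho^2$. It follows that
$$s<\frac\rho{4\kappa},\qquad\|\xi\|<\frac{\beta\rho}2,\qquad f(\hat y)-c_0\ge(1-3\delta)\beta\rho^2\ge0.95\,\beta\rho^2 .$$
Thus $\hat y\in B(u,3\rho)$. If $3\rho\notin E(u)$, then $r=3\rho$ satisfies (2.4), by (2.3). Then (2.5) yields $1.5\,\beta\rho^2\ge(1.9-9/32)\beta\rho^2$, which is false. □

**Lemma 3** *Let $y_1,\dots,y_J\in U\setminus S$ satisfy, for $j<J$,*

$$\rho(y_{j+1})\le\eta\rho(y_j),\qquad\|y_{j+1}-y_j\|\le2.5\rho(y_j). \tag{3.7}$$

*Then there is one point $u\in S$ with $\|y_j-u\|\le2.6\rho(y_j)$ for all $j$. If, for some $c>0$, all the numbers $c\rho(y_j)$ lie in $E(u)$, then*
$$J\le N\big(1+\lfloor\log W/\log(1/\eta)\rfloor\big).$$

**Proof** Let $u$ be a point of $S$ nearest to $y_J$. Then
$$\|y_j-u\|\le2.5\sum_{i\ge j}\rho(y_i)\le2.5\rho(y_j)/(1-\eta)\le 2.6\rho(y_j).$$
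A band containing $i+1$ of the numbers $c\rho(y_j)$ has width at least $\eta^{-i}$. □

**3.2.2. Proof of (ii).** Every step stays in $U$, multiplies $f-c_0$ by at most $1-\delta$, and has length at most $2\rho(x_k)$. This gives the rate and the convergence to a point of $S$.

Let $y_1,\dots,y_J$ be the first $J$ iterates from which an escape is made. By (3.6), the prox-linear steps between the escape from $y_j$ and the point $y_{j+1}$ have total length at most

$$\eta\rho(y_j)\sum_{i\ge0}(1-\delta)^{i/2}\le\frac{2\eta}\delta\rho(y_j)=\frac{\rho(y_j)}8 . \tag{3.8}$$

So (3.7) holds, and Lemmas 2 and 3 bound $J$ by a number $N_*$ depending only on $g$ and $\kappa$. In the max case $W=(448\kappa)^2<\eta^{-2}$, so $J\le2(2^m-2)$.

**3.2.3. Proof of (i).** The next lemma confines the search for an escape to a subspace of bounded dimension. Its last step uses the device behind the convexity of the joint essential numerical range [16].

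**Lemma 4** *Let $H_1,\dots,H_m$ be symmetric matrices such that $Q(v)=(\langle H_iv,v\rangle)_{i}$ satisfies $\|Q(v)\|\le\|v\|^2$. Let $A$ be an $m\times n$ matrix and let $0<\alpha<1$. One can construct a subspace $V$ such that for every $h\in\mathbb R^n$ there is $h'\in V$ with*
$$Ah'=Ah,\qquad\|h'\|\le\|h\|,\qquad\|Q(h')-Q(h)\|\le\alpha\|h\|^2 .$$
*The dimension of $V$, the number of products with the $H_i$, and the number of eigenvector computations are bounded in terms of $m$ and $\alpha$.*

**Proof** Fix a finite $\alpha/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$. Let $V_0$ be the row space of $A$.

Given $V_j$, set $Y=V_j+\sum_iH_iV_j$. For each $\mu\in\mathcal N$ in turn, as long as $Y\ne\mathbb R^n$, let $z_\mu$ maximize $\langle\mu,Q(z)\rangle$ over the unit vectors of $Y^\perp$. This is an eigenvector computation. Then enlarge $Y$ by $z_\mu,H_1z_\mu,\dots,H_mz_\mu$. Call the final space $V_{j+1}$. We take $V=V_p$ with $p=\lceil16/\alpha^2\rceil$.

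Let $\|h\|=1$. For some $j<p$, the component of $h$ in $V_{j+1}\cap V_j^\perp$ has norm at most $\alpha/4$. Deleting it leaves $v+w$, with $v\in V_j$ and $w\perp V_{j+1}$, and changes $Q$ by at most $\alpha/2$. Since $H_iv\in V_{j+1}$, we have $Q(v+w)=Q(v)+Q(w)$. If $w=0$, take $h'=v$.

Otherwise $\bar w=w/\|w\|$ was admissible in every eigenvector problem of stage $j$. So $\langle\mu,Q(\bar w)\rangle\le\langle\mu,Q(z_\mu)\rangle$ for all $\mu\in\mathcal N$. Hence, for every unit vector $\mu'$,
$$\langle\mu',Q(\bar w)\rangle\le\max_{\mu\in\mathcal N}\langle\mu',Q(z_\mu)\rangle+\alpha/2 .$$
By separation, $Q(\bar w)$ lies within $\alpha/2$ of a convex combination $\sum t_\mu Q(z_\mu)$. Put
$$h'=v+\|w\|\sum_\mu\sqrt{t_\mu}\,z_\mu .$$
The vectors $v$ and $z_\mu$ are pairwise orthogonal, both for the scalar product and for each $H_i$. So $\|h'\|\le1$ and $Q(h')=Q(v)+\|w\|^2\sum t_\mu Q(z_\mu)$. Finally $h'-h\perp V_0$, which gives $Ah'=Ah$. □

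Let $x\in U$ with $\rho=\rho(x)\le r_*$, and put $\vartheta=\eta^2\beta/4$. Let $V(x)$ be the subspace given by Lemma 4 for $A=F'(x)$, $Q(v)=F''(x)(v,v)/L$ and $\alpha=\vartheta/L$. Note that $\alpha$ depends only on $\kappa$. Define
$$\mathcal Q_x(v)=g\big(F(x)+F'(x)v+\tfrac12F''(x)(v,v)\big).$$
By (2.3),

$$|f(x+v)-\mathcal Q_x(v)|\le\tfrac\vartheta2\|v\|^2\qquad\text{for }\|v\|\le r_* . \tag{3.9}$$

Apply Lemma 4 to $h=u-x$, where $u$ is a point of $S$ nearest to $x$. We obtain $h'\in V(x)$ with

$$\|h'\|\le\rho,\qquad\mathcal Q_x(h')\le c_0+\vartheta\rho^2 . \tag{3.10}$$

The point $z=x+h'$ therefore satisfies $f(z)\le c_0+\frac32\vartheta\rho^2$.

Now let $\rho>0$, and take a net of mesh $\eta\rho/\sqrt{2\kappa}$ in $(x+V(x))\cap B(x,\rho)$. Its cardinality can be bounded in terms of $m$ and $\kappa$. Some point $y$ of the net has $L\|y-z\|^2\le2\vartheta\rho^2$. For this point, Lemma 1 gives
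$$f(P(y))-c_0+\tfrac L2\|P(y)-z\|^2\le4\vartheta\rho^2=\eta^2\beta\rho^2 .$$
Hence $\rho(P(y))\le\eta\rho$ and $\|P(y)-x\|\le(1+\eta)\rho$. So an escape is found by testing $P(y)$ for every $y$ in the net.

**3.2.4. Proof of (iii).** We apply to a Moreau envelope the line search form of acceleration, which needs convexity only in the direction of one minimizer. This technique comes from [12], [20], and a proximal version appears in [18]. We give the details because (2.5) contains an error term.

We describe one *epoch*, started at $x\in U$ with $0<\rho(x)\le r_*$. To lighten notation, we measure lengths in units of $\rho(x)$, and values from the level $c_0$ in units of $L\rho(x)^2$. The set $E(u)$ is that of the original problem, expressed in these units. Thus $L=1$, $c_0=0$ and $f(x)=1/\kappa$. Put
$$T=\lceil12\sqrt\kappa\rceil,\qquad\tau=1/(35T^3).$$
For $w\in B(x,7)$ let
$$\phi(w)=\min_{y\in B(x,20)}\{f(y)+\|y-w\|^2\}\ge0 .$$
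Denote the minimizer by $\hat w$, and set $\xi(w)=2(w-\hat w)$. Using $\hat w$ as a trial point gives

$$\phi(w')\le\phi(w)+\langle\xi(w),w'-w\rangle+\|w'-w\|^2 . \tag{3.11}$$

*Evaluating $\phi$.* The function $\psi=f+\|\cdot-w\|^2$ is strongly convex on $B(x,20)$, with modulus $1$. Starting from $y=x$, replace $y$ repeatedly by the minimizer of $f_y+\|\cdot-w\|^2$ on this ball.

Let $\Delta=\psi(y)-\psi(\hat w)$, so that $\|y-\hat w\|^2\le2\Delta$. Initially $\Delta\le50$. By (2.2), comparison with the point $y+(\hat w-y)/4$ shows that each step lowers $\psi$ by at least $\Delta/4-\Delta/8$. Hence $O(\log\kappa)$ convex subproblems produce a point $\tilde w$ with
$$\|\tilde w-\hat w\|\le\tau,\qquad\phi(w)\le\tilde\phi(w):=f(\tilde w)+\|\tilde w-w\|^2\le\phi(w)+\tau^2 .$$

*The iteration.* Let $y_0=z_0=x$, $a_k=(k+1)/4$ and $A_k=\sum_{i<k}a_i=k(k+1)/8$. For $k<T$, divide the segment from $y_k$ to $z_k$ into $1/\tau$ equal parts.

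If $\tilde\phi(z_k)\le\tilde\phi(y_k)$, set $w_k=z_k$. Otherwise find by bisection a grid point $w_k$ whose successor $w_k'$ satisfies $\tilde\phi(w_k)\le\tilde\phi(y_k)<\tilde\phi(w_k')$. Then set
$$y_{k+1}=\tilde w_k,\qquad\tilde\xi_k=2(w_k-\tilde w_k),\qquad z_{k+1}=z_k-a_k\tilde\xi_k .$$
We abandon the epoch if an iterate leaves $B(x,7)$. The epoch *succeeds* if it is not abandoned and $f(y_T)\le f(x)/4$. It takes $O(\sqrt\kappa\log^2\kappa)$ convex subproblems.

*Claim.* Take $\varepsilon=\tau$ in Theorem 1. If $u\in S$, $\|x-u\|\le2.6$ and $8\notin E(u)$, then the epoch succeeds.

Since $T\le13\sqrt\kappa$, condition (2.3) shows that $r=8$ satisfies (2.4). Let $\|w-u\|\le4$. Then $\|\hat w-w\|^2\le\phi(w)\le16$. So $\|\hat w-u\|\le8$, the point $\hat w$ is interior to $B(x,20)$, and $\xi(w)\in\partial f(\hat w)$ has norm at most $8$. By (2.5), $\langle\xi(w),\hat w-u\rangle\ge2f(\hat w)-64\tau$. Therefore

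$$\langle\xi(w),w-u\rangle\ge2\phi(w)-64\tau,\qquad\|\hat w-u\|^2\le\|w-u\|^2+64\tau. \tag{3.12}$$

We show by induction that $\|z_k-u\|\le3$ and $\|y_k-u\|\le3+12k\tau\le4$. These bounds keep the iterates in $B(x,7)$. Assume that they hold up to index $k$. The bound for $y_{k+1}$ follows from the second inequality in (3.12).

If $w_k\ne z_k$, then $\phi(w_k')\ge\phi(w_k)-\tau^2$. Since $\|z_k-y_k\|\le7$, (3.11) gives $\langle\xi(w_k),z_k-y_k\rangle\ge-50\tau$. In either case, then, $\langle\xi(w_k),z_k-w_k\rangle\ge-50\tau$. Together with (3.12) and $\|\tilde\xi_k-\xi(w_k)\|\le2\tau$, this yields
$$\langle\tilde\xi_k,z_k-u\rangle\ge\phi(w_k)-120\tau .$$
We also have
$$f(y_{k+1})\le\phi(w_k)+\tau^2-\tfrac14\|\tilde\xi_k\|^2,\qquad\phi(w_k)\le f(y_k)+\tau^2,\qquad2a_k^2\le A_{k+1}.$$
Let $\mathcal E_k=A_kf(y_k)+\frac12\|z_k-u\|^2$. Expanding $\|z_{k+1}-u\|^2$ and using these four inequalities, we get
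$$\mathcal E_{k+1}\le A_{k+1}(\phi(w_k)+\tau^2)-a_k(\phi(w_k)-120\tau)+\tfrac12\|z_k-u\|^2\le\mathcal E_k+122A_{k+1}\tau .$$
Now $\mathcal E_0\le3.38$ and $122\,TA_T\tau<1$. So $\mathcal E_{k+1}\le4.5$, and $\|z_{k+1}-u\|\le3$. This completes the induction. Finally $f(y_T)\le4.5/A_T\le36/T^2\le f(x)/4$, which proves the claim.

*The method.* We return to the original units. If the epoch started at $x$ succeeds, move to $y_T$. Otherwise move to an escape from $x$, computed as in (i). In both cases $\rho$ is at least halved, so $\lceil t\rceil$ epochs suffice.

The successful epochs that follow an escape from $x$ move the point by at most $14\eta\rho(x)$ in total. Hence the starting points of the failed epochs satisfy (3.7). By the claim and Lemma 3 with $c=8$, their number is bounded in terms of $g$ and $\kappa$. □

### 3.3 Proof of Theorem 3

We first build a concave staircase with exponentially many steps from few linear inequalities. The recursion was suggested by the construction of long central paths in [1]. Here the heights of the steps must stay fixed while their positions separate.

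Let $\alpha_j=200^j$. Given $1=s_1<\dots<s_\ell$, set
$$\Psi(p,\gamma)=\sum_{j=1}^\ell\alpha_j\min\{p,\gamma/s_j\}.$$

**Lemma 5** *Let $\ell=2^k$, $R>1$ and $\theta>1$. There are numbers $s_j$ with $s_{j+1}\ge Rs_j$, and a positively homogeneous, piecewise linear function $\Phi$ on $\mathbb R^2$, nondecreasing in each variable, such that $\Psi\le\Phi\le\theta\Psi$ on $\mathbb R^2_+$. Moreover, the set $\{(p,q,\gamma):q\le\Phi(p,\gamma)\}$ is the projection of a cone in $\mathbb R^{3k+3}$ defined by $6k+2$ homogeneous linear inequalities.*

**Proof** For $k=0$ take $\Phi=\Psi$. Let $\Phi$ and $\Psi$ be given for $k$, with $\sqrt\theta$ in place of $\theta$. Let $b=\sum_{j\le\ell}\alpha_j$. For large $M$ define
$$p'=\min\{Mp,\ p+\gamma/M\},\qquad\gamma'=\min\{\gamma,\ s_\ell p+\gamma/M^2\},\qquad q'=\Phi(p',\gamma'),$$
$$\Phi^+(p,\gamma)=\min\{q',\ bp+\alpha_\ell q'/M\}.$$
By monotonicity, the hypograph of $\Phi^+$ is obtained by replacing these equalities by upper bounds and projecting. This adds three variables and six inequalities.

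Set $s_{\ell+j}=M^3s_j$. The new staircase is
$$\Psi^+(p,\gamma)=\Psi(p,\gamma)+\alpha_\ell\Psi(p,\gamma/M^3).$$
Let $\Phi^*$ be defined like $\Phi^+$, but with $q'=\Psi(p',\gamma')$. Then $\Phi^*\le\Phi^+\le\sqrt\theta\,\Phi^*$ on $\mathbb R^2_+$. It suffices to show that $\Phi^*/\Psi^+\to1$ as $M\to\infty$, uniformly for $p=1$ and $\gamma>0$. A constant multiple of $\Phi^+$ then has the required properties.

Suppose first that $\gamma\le s_\ell$. Then $\gamma'=\gamma$, $1\le p'\le1+s_\ell/M$ and $\Psi(1,\gamma)\le b$. Hence
$$\Psi(1,\gamma)\le\Phi^*\le(1+s_\ell/M)\Psi(1,\gamma).$$
Also $\Psi(1,\gamma)\ge b\gamma/s_\ell$ and $\Psi(1,\gamma/M^3)\le b\gamma/M^3$. The assertion follows in this range.

Suppose now that $\gamma\ge s_\ell$. Then $q'\ge b$, and so
$$\Phi^*=b+\alpha_\ell q'/M+O(1/M),\qquad\Psi^+=b+\alpha_\ell\Psi(1,\gamma/M^3).$$
It remains to check that $q'/M-\Psi(1,\gamma/M^3)=O(1/M)$. If $\gamma\le M^2$, both terms are $O(1/M)$, because $q'\le b\gamma'\le b(s_\ell+1)$. If $\gamma\ge M^2$, then $p'=M$. In that case $q'/M=\Psi(1,\gamma'/M)$ and $|\gamma'/M-\gamma/M^3|\le s_\ell/M$. □

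**Proof of (i).** Apply Lemma 5 with $\theta=2$ and a separation ratio $R'\ge400$. Write the cone as $\{l_i(p,q,w)\le0,\ 1\le i\le6k+2\}$, where $w\in\mathbb R^{3k+1}$ and $w_1=\gamma$. Let $\beta=\alpha_\ell^{-2}$. For a large $t$ define
$$f(p,q,w)=\max\Big\{p^2+\beta q^2+\beta\|w\|^2,\quad tw_1-q^2,\quad\max_i\ t\,l_i(p,q,tw)\Big\}.$$
Then $f(0)=0$ and $f(x)\ge\beta\|x\|^2$, and (A2) holds with $L=3$ and $\omega=0$.

Fix $j$, and put $p_j=s_j/\alpha_j^2$ and $q_j=s_j/\alpha_j$. Since $q_j^2=s_jp_j$, we have $\Phi(p_j,q_j^2)\ge\alpha_jp_j=q_j$. So the cone contains a point $(p_j,q_j,w^j)$ with $w_1^j=q_j^2$. For large $t$,
$$f(p_j,q_j,w^j/t)\le2p_j^2+\beta\|w^j\|^2/t^2\le4p_j^2 .$$

We claim that, for large $t$, the set $\{f\le4p_j^2\}$ does not meet the hyperplane $q=q_j/8$. At a common point we would have
$$p\le2p_j,\qquad tw_1\le q_j^2/64+4p_j^2,\qquad l_i(p,q,tw)\le4p_j^2/t .$$
By Hoffman's lemma [13], $(p,q,tw)$ is then within $O(1/t)$ of the cone. Hence $q\le\Phi(p,tw_1)+O(1/t)$. Summing two geometric series gives
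$$\Phi(p,\gamma)\le2\Psi(p,\gamma)\le4\alpha_j(p/200+\gamma/s_j)\qquad\text{on }\mathbb R^2_+ .$$
By monotonicity of $\Phi$, we would obtain
$$\frac{q_j}8\le q_j\Big(\frac1{25}+\frac1{16}+\frac{16}{\alpha_j^2}\Big)+O(1/t).$$
This is false for large $t$, and the claim follows.

Let $x^j$ minimize $f$ on the nonempty compact set $\{f\le4p_j^2,\ q\ge q_j/8\}$. By the claim, $x^j$ is a local minimizer of $f$. Moreover
$$\frac{s_j}{8\alpha_\ell}\le\frac{q_j}8\le\rho(x^j)\le\frac{2p_j}{\sqrt\beta}\le2\alpha_\ell s_j .$$
Taking $R'\ge16\alpha_\ell^2R$ proves (i).

**Proof of (ii).** For $R=\nu=2,3,\dots$, the map just constructed has the form $A_\nu x+Q(x)$. The quadratic part $Q$ does not depend on $\nu$, and the first row of $A_\nu$ is zero. Replacing $A_\nu$ by $aA_\nu$, with $a>0$, multiplies all local minimizers by $a$.

Choose smooth functions $\chi_\nu$ on $\mathbb R$ with disjoint compact supports in $(0,1)$, and with $\chi_\nu=1$ near $1/\nu$. Set
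$$F(x,s)=\sum_\nu a_\nu\chi_\nu(s)A_\nu x+Q(x).$$
If $a_\nu>0$ tends to zero fast enough, then $F$ is $C^\infty$. The maximum of its components is at least $\beta\|x\|^2$ and vanishes on the $s$-axis. The points $(a_\nu x^j_\nu,1/\nu)$, where the $x^j_\nu$ come from (i), are local minimizers. For fast enough decay of $a_\nu$ they tend to $0$. □

## 4 The case of an unknown optimal value

Theorem 2 uses $c_0$ to recognize slow points and to scale the net. Without $c_0$, a bounded number of nonconvex steps still suffices.

For $x\in U$ with $\rho(x)\le r_*$, define the *model step* $\mathcal M(x)=x+v$, where $v$ is a global minimizer of
$$\mathcal Q_x(v)+2\vartheta\|v\|^2\qquad\text{over }v\in V(x),\ \|v\|\le r_* .$$
The dimension of this problem is bounded in terms of $m$ and $\kappa$. By (3.9) and (3.10),
$$f(x+v)-c_0+\tfrac32\vartheta\|v\|^2\le3\vartheta\rho(x)^2 .$$
So $\mathcal M(x)$ satisfies both inequalities of Definition 2.

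Let $0<\epsilon<\beta r_*^2$ and $T=\lceil32\kappa\log(\beta r_*^2/\epsilon)\rceil$. A *round* started at $z_0$ proceeds as follows.

1. Compute $z_{i+1}=P(z_i)$ for $i<T$, and set $\hat c=f(\mathcal M(z_T))$.
2. If $f(z_T)-\hat c\le\epsilon$, stop and return $\mathcal M(z_T)$.
3. Otherwise take the first $i$ with $f(z_{i+1})-\hat c>(1-\delta)(f(z_i)-\hat c)$, and start a new round at $\mathcal M(z_i)$.

**Proposition 1** *Assume (A1), (A2) and (QGC), and let $\beta,L,r_*$ be given. Started at $x_0\in U$ with $\rho(x_0)\le r_*$, the procedure stops after at most $N_*+1$ rounds, whatever the value of $\epsilon$. It returns a point of $U$ with $f\le c_0+\epsilon$.*

**Proof** We have $0\le\hat c-c_0\le\eta^2(f(z_T)-c_0)$. So if the procedure stops, then $\hat c-c_0\le\eta^2\epsilon/(1-\eta^2)\le\epsilon$.

The index $i$ in step 3 exists, since otherwise $f(z_T)-\hat c\le(1-\delta)^T\beta r_*^2\le\epsilon$. The point $z_i$ is slow, because
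$$f(z_i)-f(z_{i+1})<\delta(f(z_i)-\hat c)\le\delta(f(z_i)-c_0).$$
For $j<i$, (3.6) gives
$$\beta\|z_{j+1}-z_j\|^2\le f(z_j)-\hat c\le(1-\delta)^j\beta\rho(z_0)^2 .$$
As in (3.8), the slow points selected in successive rounds therefore satisfy (3.7). By Lemmas 2 and 3 there are at most $N_*$ of them. □

## 5 Problems with constraints

### 5.1 General case

Consider the problem
$$(P)\qquad\text{minimize }f_0(x)\quad\text{subject to }G(x)\in\mathcal K,$$
where $f_0$ and $G$ are $C^2$, and $\mathcal K$ is a closed convex definable set. This includes nonlinear, second order cone and semidefinite programs. Let $S$ be a nonempty compact set of feasible points on which $f_0\equiv c$. Following [4], set
$$f(x)=\max\{f_0(x)-c,\ \mathrm{dist}(G(x),\mathcal K)\}.$$
This function satisfies (A1) and (A2). For nonlinear programs, (QGC) for $f$ is equivalent to the condition $(QGC_P)$ of [4]. Whenever $f$ satisfies (QGC), Corollary 1 and Theorem 2 apply to it, with no constraint qualification.

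### 5.2 Constraint qualification

Let $X$ be the feasible set, and assume that

$$\mathrm{dist}(x,X)\le\Lambda\,\mathrm{dist}(G(x),\mathcal K)\qquad\text{near }S. \tag{5.1}$$

This holds if the Mangasarian–Fromovitz condition, or more generally Robinson's condition, is satisfied on $S$ [5].

**Proposition 2** *Assume (5.1), and assume that $f_0(x)\ge c+\beta\,\mathrm{dist}^2(x,S)$ for all feasible $x$ near $S$. Then, for all large $\nu$, the penalty function $f_0+\nu\,\mathrm{dist}(G(\cdot),\mathcal K)$ satisfies (QGC) near $S$ with the same $\beta$.*

**Proof** The function $f_0-\beta\,\mathrm{dist}^2(\cdot,S)$ is Lipschitz near $S$, with some constant $\Lambda_0$. It is at least $c$ at nearby feasible points. Projecting $x$ onto $X$ and using (5.1), we get
$$f_0(x)-\beta\,\mathrm{dist}^2(x,S)\ge c-\Lambda_0\Lambda\,\mathrm{dist}(G(x),\mathcal K).$$
It suffices to take $\nu\ge\Lambda_0\Lambda$. □

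After division by $\sqrt{1+\nu^2}$, the penalty function satisfies (A1). So Corollary 1, Theorem 2 and Proposition 1 apply to it.

For a nonlinear program with $k$ constraints $G_i\le0$, where an equality counts twice, the same proof applies to $\max\{f_0,\ f_0+\nu G_1,\dots,f_0+\nu G_k\}$. Each prox-linear step is then a convex quadratic program. Under the hypotheses of Proposition 2, the resulting sequential quadratic programming method of Theorem 2(ii) converges linearly from every point near $S$. It makes fewer than $2^{k+2}$ escapes, whatever the shape of $S$.
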